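\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}

\title{A short proof of identifiability in the zero-inflated generalized extreme value regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary outcomes are often recorded in populations where an unknown subset of the subjects is immune. For rare outcomes of this kind, Diop, Deme and Diop (2021) combined a generalized extreme value (GEV) regression for the risk of infection with a logistic regression for susceptibility. Their main theorem states that the joint model is identifiable when a continuous covariate enters the logistic part only. As printed, the theorem is false, because its conditions do not determine the GEV shape parameter. We give a short, self-contained proof of a corrected statement. The proof uses one fact twice: a line meets a strictly convex curve in at most two points. When the response curve is not truncated, it also yields a necessary and sufficient condition for the original conclusion. We then treat the variant in which the continuous covariate enters the GEV part only.
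\end{abstract}

\noindent\textit{Keywords:} Generalized extreme value, Cure fraction, Identifiability, Convexity.

\section{Introduction}
\label{sec:intro}
In a binary regression with a cure fraction, a zero response may come from an immune subject or from a susceptible subject who escaped infection. The data reveal only the product of two probabilities, and one must show that its factors can be recovered. With two logistic links, \cite{ddd11} did so under the assumption that some continuous covariate appears in only one factor. More recently, \cite{tomo26} studied the same model with shared covariates.

To accommodate rare events, \cite{ddd21} replaced the link of the infection model by the GEV link of \cite{wang10}. Their Theorem~1 asserts that the resulting model is identifiable, and theirs is the only proof for this model that we know of. It uses compactness to select outcomes equal to one, forms a ratio of likelihoods, and differentiates twice to recover the logistic coefficients. For the GEV coefficients and the shape parameter it refers to \cite{wang10}. In that paper, however, identifiability is inferred from the propriety of a posterior distribution, which does not make a parametrization one-to-one. This last step can fail, and the theorem fails with it (Example~\ref{ex1}). The printed statement therefore cannot be proved.

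Our aim is to prove what is true, by a simpler argument. The reciprocal of the success probability is an affine function of an exponential of the continuous covariate, and its constant term is the reciprocal of the risk of infection. Three values of the covariate determine this term, by convexity. This replaces both the compactness argument and the two differentiations, and needs no additional hypothesis. A second use of convexity settles the step that was left to a citation, under two conditions neither of which can be omitted.

The ingredients have a history. Fitting a logistic curve with unknown ceiling through three points goes back to \cite{verhulst}, and an unknown multiplier of a response curve is recovered from its shape by \cite{lele06} and \cite{xia18}. \cite{shklyar15} proves identifiability in a Berkson model by counting the intersections of a line with the curve relating two links, which is the device of our second step. \cite{duan21} freeze all but one or two covariates to obtain exact conditions for logistic regression with misclassification; Corollary~\ref{cor1}(b) is a result of the same type.

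Section~\ref{sec:model} recalls the model. Section~\ref{sec:identifiability} contains the counterexample, the corrected theorem and its proof. Section~\ref{sec:sharp} examines how far the conditions are necessary. Section~\ref{sec:application} treats the variant used in the dengue study of \cite{ddd21}, and Section~\ref{sec:discussion} concludes.

\section{Model}
\label{sec:model}
\subsection{The model set-up}
Let $Y\in\{0,1\}$ be the infection status, and let $\X=(1,X_2,\ldots,X_p)'$ and $\Z=(1,Z_2,\ldots,Z_q)'$ be covariate vectors, possibly with common components. Given $\X=x$ and $\Z=z$, a subject is susceptible with probability $\alpha(z)$, and a susceptible subject is infected with probability $\pi(x)$, where
\begin{equation}\label{model}
\alpha(z)=\frac{1}{1+e^{-z'\theta}},\qquad
\pi(x)=1-\exp\left\{-(1-\tau x'\beta)_+^{-1/\tau}\right\}.
\end{equation}
Immune subjects have $Y=0$. For $\tau=0$ the power in (\ref{model}) is read as $e^{x'\beta}$. The function $\pi$ is continuous. Where $1-\tau x'\beta\le0$ it is \emph{truncated}: it equals $0$ if $\tau<0$ and $1$ if $\tau>0$. Elsewhere it lies in $(0,1)$.

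For $0<s<1$ put $h(s)=-\log(1-s)$. Solving (\ref{model}) for $x'\beta$ gives the link function $g_\tau$:
\begin{equation}\label{link}
\pi(x)=s\quad\Longleftrightarrow\quad x'\beta=g_\tau(s):=\int_1^{h(s)}t^{-\tau-1}\,dt .
\end{equation}

\begin{remark}\normalfont
Formula (\ref{model}) is the definition $\pi(x)=1-GEV(-x'\beta;\tau)$ of \cite{ddd21}. Some of their displays omit the minus sign inside the exponential or have $-\beta$ in place of $\beta$. Example~\ref{ex1} is a counterexample for these versions too, up to the sign of $\beta$.
\end{remark}

\subsection{The likelihood}
Write $\psi=(\beta',\theta',\tau)'$. The likelihood of one observation is
\[
L_1(\psi)=\{\pi(\X)\alpha(\Z)\}^{Y}\{1-\pi(\X)\alpha(\Z)\}^{1-Y}.
\]
Let $\tilde\psi\in\mathbb R^{p+q+1}$ be any other parameter, with associated functions $\tilde\pi$ and $\tilde\alpha$. Whether $Y$ is $0$ or $1$, the equality $L_1(\psi)=L_1(\tilde\psi)$ is equivalent to
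\begin{equation}\label{equal}
\pi(\X)\alpha(\Z)=\tilde\pi(\X)\tilde\alpha(\Z).
\end{equation}
The model is \emph{identifiable at} $\psi$ if $\tilde\psi=\psi$ is the only parameter for which this holds almost surely (a.s.).

\section{Identifiability}
\label{sec:identifiability}
The conditions of \cite{ddd21} are the following.
\begin{description}
\item[C1] The covariates are bounded. The components of $\X$ are linearly independent (that is, $\X'b=0$ a.s.\ implies $b=0$), and so are those of $\Z$.
\item[C2] The vectors $\beta$ and $\theta$ are interior points of given compact sets.
\item[C3] Some continuous covariate $V$ is a component of $\Z$ but not of $\X$, and its coefficient $\theta_V$ is nonzero.
\end{description}
The original proof differentiates in $V$ with the other covariates held fixed. Accordingly, ``continuous'' means here that the conditional law of $V$ given the other covariates a.s.\ has no atoms (see also Example~\ref{ex4}). We shall use neither \textbf{C2} nor boundedness.

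These conditions do not imply identifiability. At $\beta=0$ the likelihood does not depend on $\tau$, whatever the covariates. The failure also occurs with nonzero effects.

\begin{example}\label{ex1}\normalfont
Let $B$ be Bernoulli$(1/2)$ and let $V$ be uniform on $[0,1]$, independently. Take $\X=(1,B)'$, $\Z=(1,V)'$, $\theta=\tilde\theta=(0,1)'$ and
\[
\beta=(0,1)',\ \ \tau=-1,\qquad\qquad \tilde\beta=(0,\tfrac12)',\ \ \tilde\tau=1 .
\]
Both parameters satisfy \textbf{C1}--\textbf{C3}, with large balls in \textbf{C2}. Since $1+B=(1-B/2)^{-1}$, we have $\pi(\X)=\tilde\pi(\X)=1-e^{-(1+B)}$, so the likelihoods coincide.
\end{example}

We therefore introduce two more conditions. They concern $\psi$ only, and nothing is assumed about $\tilde\psi$.
\begin{description}
\item[C4] There is no truncation: $0<\pi(\X)<1$ a.s.
\item[C5] The support of $\X$ contains three collinear points at which $\pi$ takes three distinct values in $(0,1)$.
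\end{description}
Condition \textbf{C4} is implicit in the link equation of \cite{ddd21}, and is relaxed in Remark~\ref{rem:trunc}. Given \textbf{C4}, condition \textbf{C5} holds as soon as one covariate of $\X$ with a nonzero coefficient can take three values while the others stay fixed.

\begin{theorem}[Identifiability]\label{th1}
Assume \textbf{C1} and \textbf{C3}.
\begin{enumerate}
\item[(a)] $L_1(\psi)=L_1(\tilde\psi)$ a.s.\ if and only if $\tilde\pi(\X)=\pi(\X)$ a.s.\ and $\Z'\tilde\theta=\Z'\theta$ a.s.\ on $\{\pi(\X)>0\}$.
\item[(b)] Under \textbf{C4}, this equality of likelihoods implies $\tilde\theta=\theta$, and it implies $\tilde\beta=\beta$ when $\tilde\tau=\tau$.
\item[(c)] Under \textbf{C4} and \textbf{C5}, it implies $\tilde\beta=\beta$, $\tilde\theta=\theta$ and $\tilde\tau=\tau$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{th1}}

\noindent The ``if'' part of (a) is immediate from (\ref{equal}). Suppose now that (\ref{equal}) holds a.s.

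\medskip
\noindent\emph{Step 1: the two factors.} Fix the covariates other than $V$, outside a null set. By \textbf{C3}, $x$ is then fixed and (\ref{equal}) holds for at least three values $v$ of $V$. If $\pi(x)=0$, then $\tilde\pi(x)=0$. Otherwise put $u=e^{-\theta_Vv}$ and $r=\tilde\theta_V/\theta_V$, and take reciprocals in (\ref{equal}):
\begin{equation}\label{recip}
\frac1{\pi(x)}+Au=\frac1{\tilde\pi(x)}+\tilde Au^{r},
\end{equation}
where $A,\tilde A>0$ do not depend on $v$. Thus three distinct points of the graph of $u\mapsto u^r$, $u>0$, lie on a line of positive slope. This graph is horizontal for $r=0$ and strictly convex or concave for $r\notin\{0,1\}$, so $r=1$. The two sides of (\ref{recip}) are then the same affine function of $u$, and their constant terms give $\tilde\pi(x)=\pi(x)$. Cancelling this factor in (\ref{equal}) proves (a). Part (b) follows from (a), (\ref{link}) and \textbf{C1}.

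\medskip
\noindent\emph{Step 2: the shape parameter.} By continuity, $\tilde\pi=\pi$ on the whole support of $\X$. At each support point with $0<\pi(x)<1$, (\ref{link}) gives
\begin{equation}\label{phi}
x'\tilde\beta=\varphi(x'\beta),\qquad\text{where }\varphi=g_{\tilde\tau}\circ g_\tau^{-1}.
\end{equation}
Hence the linear map $x\mapsto(x'\beta,x'\tilde\beta)$ sends the points of \textbf{C5} to three distinct collinear points of the graph of $\varphi$. By (\ref{link}), the slope of $\varphi$ at $g_\tau(s)$ is $h(s)^{\tau-\tilde\tau}$, so $\varphi$ is strictly convex or concave unless $\tilde\tau=\tau$. Therefore $\tilde\tau=\tau$, and (c) follows from (b).\hfill$\square$

\begin{remark}\label{rem:trunc}\normalfont
Truncation can be allowed in (b) and (c). In place of \textbf{C4}, it suffices that $E=\{0<\pi(\X)<1\}$ have positive probability and that \textbf{C1} hold conditionally on $E$. Indeed, conditioning on $E$ preserves (\ref{equal}), the continuity of $V$ and \textbf{C5}, so the theorem applies to the conditional law.
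\end{remark}

\section{Study of the conditions}
\label{sec:sharp}
\subsection{An exact criterion}
Condition \textbf{C5} is easy to check, but it is not necessary. The same proof describes all the untruncated cases in which the original conclusion is true.

\begin{corollary}\label{cor1}
Assume \textbf{C1}, \textbf{C3} and \textbf{C4}.
\begin{enumerate}
\item[(a)] The model is identifiable at $\psi$ if and only if there is no $\tilde\tau\neq\tau$ for which $g_{\tilde\tau}(\pi(\X))$ is a.s.\ a linear combination of the components of $\X$.
\item[(b)] If $X_2,\ldots,X_p$ are independent, the model is identifiable at $\psi$ if and only if the support of $\X'\beta$ has at least three points.
\end{enumerate}
\end{corollary}

\noindent\textbf{Proof of Corollary \ref{cor1}}

\noindent By Theorem~\ref{th1} and (\ref{link}), the likelihoods agree a.s.\ exactly when $\tilde\theta=\theta$ and $\X'\tilde\beta=g_{\tilde\tau}(\pi(\X))$ a.s. For $\tilde\tau=\tau$ this forces $\tilde\beta=\beta$, which proves (a).

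If $\X'\beta$ has at most two support points, every function of $\X'\beta$ is a.s.\ an affine function of it. Since $\X$ contains an intercept, identifiability fails by (a).

Suppose that $\X'\beta$ has at least three support points. Draw three independent copies of each $X_j$ and form the grid that they generate. Each grid point has the law of $\X$, so a.s.\ all of them are support points with $0<\pi<1$. If some $X_j$ with $\beta_j\ne0$ has at least three support points, its copies are distinct with positive probability, and \textbf{C5} holds. Otherwise at least two of $\beta_2,\ldots,\beta_p$ are nonzero, and the corresponding covariates are nonconstant by \textbf{C1}. With positive probability the grid then contains a rectangle at whose vertices $x'\beta$ equals $\eta$, $\eta+a$, $\eta+b$ and $\eta+a+b$, with $a,b>0$. If the likelihoods agree a.s., (\ref{phi}) and the linearity of $x'\tilde\beta$ give
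\[
\varphi(\eta+a+b)-\varphi(\eta+a)=\varphi(\eta+b)-\varphi(\eta).
\]
This is impossible when $\varphi$ has a strictly monotone slope. Hence $\tilde\tau=\tau$, and Theorem~\ref{th1}(b) applies.\hfill$\square$

\subsection{Examples}
Below, $B$, $U$ and $V$ are independent, $B$ is Bernoulli$(1/2)$, and $U$ and $V$ are uniform on $[0,1]$. In Examples \ref{ex2} and \ref{ex3}, $\Z=(1,V)'$ and $\theta=\tilde\theta=(0,1)'$.

\begin{example}\label{ex2}\normalfont
A continuous distribution for $\X'\beta$ cannot replace \textbf{C5}. Let $\X=(1,U,U^2)'$. The choices $\beta=(0,1,0)'$, $\tau=-1$ and $\tilde\beta=(0,1,\frac12)'$, $\tilde\tau=-2$ satisfy \textbf{C1}--\textbf{C4}, and both give the risk $1-e^{-(1+U)}$.
\end{example}

\begin{example}\label{ex3}\normalfont
Condition \textbf{C4} cannot simply be omitted. Let $\X=(1,U,B)'$, $\tau=-1$ and $\beta=(0,1,b)'$ with $b\le-2$. Then \textbf{C1}--\textbf{C3} and \textbf{C5} hold, but $\pi(\X)=(1-B)(1-e^{-(1+U)})$ does not depend on $b$.
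\end{example}

\begin{example}\label{ex4}\normalfont
In \textbf{C3}, a continuous marginal law for $V$ would not even identify $\theta$. Let $\X=1$ and $\Z=(1,V,-\log(2+e^V))'$. The choices $\pi=\frac14$, $\theta=(0,1,0)'$ and $\tilde\pi=\frac12$, $\tilde\theta=(0,1,1)'$ both give the success probability $e^V/\{4(1+e^V)\}$.
\end{example}

\section{Application: the model of the dengue study}
\label{sec:application}
\cite{ddd21} mention, without proof, that \textbf{C3} may be replaced by the following condition.
\begin{description}
\item[C3$'$] Some continuous covariate $V$ is a component of $\X$ but not of $\Z$, and its coefficient $\beta_V$ is nonzero.
\end{description}
This is the version that their data analysis requires. It needs no separate assumption for the shape parameter, although Example~\ref{ex3}, with $U$ as the continuous covariate, shows that truncation must still be controlled.

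\begin{theorem}\label{th2}
Under \textbf{C1}, \textbf{C3$'$} and \textbf{C4}, the model is identifiable at $\psi$.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{th2}}

\noindent Suppose that (\ref{equal}) holds a.s., and fix the covariates other than $V$, outside a null set. Then $\alpha$ and $\tilde\alpha$ are constants; let $m$ be the smaller one. Since $\beta_V\ne0$, we have $x'\tilde\beta=a+b\,x'\beta$ for some constants $a$ and $b$. For uncountably many values of $V$, equality (\ref{equal}) holds, $x$ is in the support of $\X$, and $0<\pi(x)<1$. These values give distinct values of $\pi(x)$, so \textbf{C5} holds. Writing $y\in(0,m]$ for the common value in (\ref{equal}), we obtain
\begin{equation}\label{ceiling}
g_{\tilde\tau}(y/\tilde\alpha)=a+b\,g_\tau(y/\alpha)
\end{equation}
for uncountably many $y\in(0,m)$. Here $b\ne0$, because $g_{\tilde\tau}$ is one-to-one.

Both sides of (\ref{ceiling}) are real analytic on $(0,m)$, and a nonzero analytic function on an interval has only countably many zeros. So (\ref{ceiling}) holds throughout $(0,m)$. For every $\tau$,
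\[
\frac{dg_\tau}{ds}(s)=e^{h(s)}h(s)^{-\tau-1}\longrightarrow\infty\qquad\text{as } s\uparrow1 .
\]
If $\alpha\ne\tilde\alpha$, exactly one side of (\ref{ceiling}) would therefore have an unbounded derivative as $y\uparrow m$. Hence $\tilde\alpha(\Z)=\alpha(\Z)$ a.s., which gives $\tilde\theta=\theta$ and $\tilde\pi(\X)=\pi(\X)$ a.s. Step~2 above now yields $\tilde\tau=\tau$, and then $\tilde\beta=\beta$ by (\ref{link}) and \textbf{C1}.\hfill$\square$

\medskip
Remark~\ref{rem:trunc} applies to Theorem~\ref{th2} as well. The final dengue model of \cite{ddd21} has $\X=(1,\mathit{Weight})'$ and $\Z=1$, with estimates $\beta=(1.5379,-0.1003)'$ and $\tau=4.278$. At this parameter the response curve is truncated for weights below about 13~kg. The model is nevertheless identifiable there, provided that weight has a continuous law and exceeds this threshold with positive probability.

\section{Discussion and perspectives}
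\label{sec:discussion}
The theorem of \cite{ddd21} contains two claims. The first is that a continuous covariate confined to the logistic part separates the risk of infection from the probability of being susceptible. This is true wherever the risk is positive, and Step~1 proves it from three values of the covariate. That step never uses the form of $\pi$, so it holds for any model of infection. The second claim is that the risk determines $\beta$ and $\tau$. This requires a condition on $\X'\beta$, with or without a cure fraction.

Theorem~\ref{th2} uses infinitely many values of $V$, and we do not know the smallest number that suffices. It would also be useful to quantify how poorly $\tau$ is estimated when $\X'\beta$ is close to a two-valued variable, where identifiability is lost.

\end{document}
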